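# The Cost of Certifying the Best Subset under AIC: Lower Bounds for Gaussian Regression with Many More Observations than Features

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of proving that a subset of features minimizes Akaike's criterion, or any criterion with a fixed penalty per feature, in linear regression with $N$ observations and $P$ features. The features are independent standard Gaussians, the noise is Gaussian, and at least half of the true coefficients are zero. For $CP\le N\le P^2/\log^2P$ we obtain two lower bounds.

First, any algorithm that certifies the optimal value with constant probability can be used to detect a sparse vector planted in a random subspace of dimension $\Theta(P^2/N)$. Under the conjectured hardness of that problem, no exact algorithm typically runs in polynomial time when $N\le P^{2-\Omega(1)}$.

Second, with no conjecture, and with probability as close to one as desired, every branch-and-cut tree has $\exp(\Omega(P^2/N))$ leaves. Arbitrary disjunctions and cuts on the binary variables are allowed. Node bounds may come from the optimal perspective relaxation or from convexifying terms in up to $(P^2/N)^{1/5}$ variables.

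The exponent 2 is sharp, since polynomial time suffices with high probability when $N\ge CP^2\log P$.

**Keywords:** Subset Selection, Linear Regression, AIC, Branch-and-Cut, Average-Case Complexity

## 1 Introduction

This paper asks how many observations are needed before best subset selection becomes computationally easy. When $N$ is much larger than $P$ and the features are independent, the design is nearly orthogonal, and for an orthogonal design the problem is solved by sorting. One might therefore expect that $P\ll N$ is enough. We show that, if a proof of optimality is required, the relevant scale is $N\approx P^2$.

### Exact methods for best subset selection

Mixed integer optimization has made exact subset selection practical on many datasets [4]. For information criteria, Miyashiro and Takano [19] gave a conic formulation, Kimura and Waki [17] a dedicated branch-and-bound method, and Gómez and Prokopyev [15] a fractional formulation. Stronger relaxations were developed in [11, 1].

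Di Gangi, Lapucci, Schoen and Sortino [10] alternate between an $\ell_0$-penalized least squares problem and an update of the variance. When $P\ll N$, they bound the resulting optimality gap by a quantity of order $P^2/N$, provided that each subproblem is solved exactly. They also report that their solver could not certify optimality on the largest instances, one of which has $N=1993$ and $P=102$. Our question is whether this kind of difficulty lies in the solver or in the problem.

### Known hardness results

Subset selection is hard in the worst case [20, 12, 23], but the designs in those proofs are specially constructed. Barriers for random designs have been obtained for correlated features [5, 14] and for $N\ll P$ [13, 22]. They concern estimation, support recovery or restricted isometry. We know of no published lower bound for independent features with $N\gg P$, where ordinary least squares already estimates the coefficients accurately.

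### Outline of the results

Consider a fixed penalty and Gaussian data with at least half of the coefficients equal to zero. About $P\theta$ features have a $t$-statistic within $\theta$ of the selection threshold, and the interactions within a group of $s$ features have strength $\sqrt{s/N}$. The two scales meet at $s=P^2/N$.

We show that a detection problem of this dimension can be embedded among the borderline features. When the detection problem contains no signal, the regression data have exactly the intended distribution. When it contains one, a much better subset exists. This gives a conditional lower bound for all certifying algorithms (Theorem 1). The same construction gives an unconditional lower bound for branch-and-cut with the relaxations defined in Section 2 (Theorem 2). Neither result rules out a heuristic that finds the optimum without proving it.

Several ideas are borrowed. Deriving hardness of certification from an undetectable planted solution is the approach of Bandeira, Kunisky and Wein [2]. Counting near-ties through a bounded density is standard in the probabilistic analysis of integer programs [3, 8]. Averaging the integer points of a leaf appears in lower bounds for general trees [9]. The equal contribution of each dyadic scale in Lemma 3 resembles the argument for the depletion of small local fields in spin glasses [21].

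Section 2 defines the problem and states the theorems. Section 3 analyzes a backward elimination method that supplies a reference solution. Section 4 presents the reduction, Section 5 applies the construction to branch-and-cut, and Section 6 treats very large samples.

## 2 Best Subset Selection and Certificates of Optimality

Given $X\in\mathbb R^{N\times P}$ and $y\in\mathbb R^N$, the problem is

$$f^\star=\min_\beta\; N\log\frac{R(\beta)}N+\alpha\|\beta\|_0,\qquad R(\beta)=\|y-X\beta\|^2. \tag{1}$$

The penalty $\alpha>0$ is fixed, and $\alpha=2$ gives AIC. As in the analysis of [10], we omit the intercept. Put

$$\delta=P/N,\qquad k=P^2/N,\qquad g=P^3/N^2. \tag{2}$$

**Assumption 1** *We have $y=X\beta^*+\sigma e$, where $\sigma>0$ and the entries of $X$ and $e$ are independent standard Gaussians. At least half of the entries of $\beta^*$ vanish, and the others are arbitrary. Moreover $P/\delta_0\le N\le P^2/\log^2P$ for a small constant $\delta_0$.*

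All limits are taken as $P\to\infty$. We use two notions of certificate.

- **Bounding procedures.** A bounding procedure is an algorithm, possibly randomized, that on *every* input returns a value at most $f^\star$, possibly $-\infty$. An exact algorithm stopped at a time limit is an example. We count real arithmetic operations, allowing Gaussian sampling, logarithms and matrix square roots at polynomial cost.

- **Branch-and-cut certificates of order $r$.** Write $X^\top X=Q_0+\sum_TQ_T$, where all terms are positive semidefinite, $|T|\le r$, and $Q_T$ is supported on $T\times T$. Let $\psi_T(\beta,z)$ be the convex envelope of $\beta^\top Q_T\beta$ under the indicator constraints. That is, $\psi_T$ is the infimum of $\mathbb E\,\tilde\beta^\top Q_T\tilde\beta$ over random $(\tilde\beta_T,\tilde z_T)$ with mean $(\beta_T,z_T)$, with $\tilde z_T$ binary and $\tilde\beta_i(1-\tilde z_i)=0$. Define
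$$R^{(r)}(z)=\inf_\beta\,\sup_{(Q_0,Q_T)}\Big\{\|y\|^2-2y^\top X\beta+\beta^\top Q_0\beta+\sum_T\psi_T(\beta,z)\Big\}.$$
A certificate for the value $v$ is a family of convex subsets of $[0,1]^P$, called leaves, that cover $\{0,1\}^P$ and on which $N\log(R^{(r)}(z)/N)+\alpha\sum_iz_i\ge v$.

The bound $R^{(1)}$ is at least as strong as the optimal perspective relaxation [11]. The bound $R^{(r)}$ also covers rank-one convexifications on $r$ variables [1]. Since leaves are arbitrary convex sets, any disjunctions on $z$ are allowed, as are any cuts in $z$ valid for the binary points of a node.

The reduction starts from the *planted sparse vector* problem with dimension $n$ and sparsity $\rho$. We must decide which of two distributions produced a list of samples in $\mathbb R^n$.

- Under the null hypothesis, the samples are independent $\mathcal N(0,I_n)$ vectors.
- Under the alternative, a uniform unit vector $u$ is drawn, and the samples are independent copies of $su+(I-uu^\top)\zeta$. Here $\zeta\sim\mathcal N(0,I_n)$, and independently $s\sim\mathcal N(0,1/\rho)$ with probability $\rho$ and $s=0$ otherwise.

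Up to scaling, this is Problem 1.6 of Mao and Wein [18]. The *error* of a test is the sum of its two error probabilities.

In the next two theorems, fix $\alpha>0$, $a\ge0$ and $\varepsilon\in(0,1)$. The positive constants $\delta_0,b,\rho,\kappa,c$ depend only on these three numbers, and $P$ is sufficiently large.

**Theorem 1** *Under Assumption 1, suppose that a bounding procedure runs in time $\mathcal T$ and returns a value at least $f^\star-ag$ with probability at least $\varepsilon$. Let $n=\lfloor bP^2/N\rfloor$. Then for every integer $m\ge1$ there is a test for the planted sparse vector problem with dimension $n$, sparsity $\rho$ and $m\kappa n$ samples that runs in time $m(\mathcal T+N^{O(1)})$ and has error at most $(1-\varepsilon/2)^m+me^{-cn}$. The test is given $N$, $P$ and $\beta^*/\sigma$ as advice.*

**Theorem 2** *Under Assumption 1, with probability at least $1-\varepsilon$, every branch-and-cut certificate of order $r\le(P^2/N)^{1/5}$ for the value $f^\star-ag$ has at least $\exp(cP^2/N)$ leaves.*

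For constant $\rho$, low-degree tests fail to detect the planted vector until the number of samples is about $n^2$, and polynomial-time algorithms are expected to fail as well [18]; see also [6]. The subexponential algorithms of [16] require a superlinear number of samples. This motivates the following unproved hypothesis, which is used only in Corollary 1.

**Assumption 2** *For fixed $\rho$ and $\kappa$, and along any infinite sequence of dimensions, even with advice:*

- *(weak form) no polynomial-time test with $\kappa n\lceil\log n\rceil$ samples has error tending to zero;*
- *(strong form) no test with $\kappa n$ samples and time $e^{o(n)}$ has error at most $1/100$.*

**Corollary 1** *Let a bounding procedure satisfy the hypothesis of Theorem 1. Under the weak form of Assumption 2, $\mathcal T$ is not polynomial in $N$ when $N\le P^{2-\Omega(1)}$. Under the strong form, $\mathcal T\ge\exp(\Omega(P^2/N))$.*

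*Proof* Apply Theorem 1 with $m=\lceil\log n\rceil$ in the first case, where $N=n^{O(1)}$. In the second case take $m$ to be a large constant, and note that $N^{O(1)}=e^{o(n)}$. ∎

## 3 A Backward Elimination Method

By scaling we take $\sigma=1$. In this section $C$ and $c$ denote positive constants depending only on $\alpha$.

Let $A=X^\top X/N$ and $B=A^{-1}$. Let $t$ be $\sqrt N$ times the least squares estimate, and put $t^*=\sqrt N\beta^*$. Given $X$, we have $t\sim\mathcal N(t^*,B)$. The residual sum of squares $R_0$ of the full model has law $\chi^2_{N-P}$.

We describe a model by its set $D$ of *removed* features. Its scaled coefficient vector is $t^D=t-B_{\cdot D}(B_{DD})^{-1}t_D$. Its residual sum of squares is $R_0+q(D)$, where $q(D)=t_D^\top(B_{DD})^{-1}t_D$. Thus $f^\star$ is the minimum of

$$f(D)=N\log\frac{R_0+q(D)}N+\alpha(P-|D|).$$

Put $B^D=(A_{D^cD^c})^{-1}$. For $F$ disjoint from $D$, the usual least squares and Schur complement identities give

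$$q(D\cup F)-q(D)=(t^D_F)^\top(B^D_{FF})^{-1}t^D_F=(t^{D\cup F}-t^D)^\top A\,(t^{D\cup F}-t^D), \tag{3}$$

$$t_i^{D\cup F}-t_i^D=-B^D_{iF}(B^D_{FF})^{-1}t^D_F\qquad(i\notin D), \tag{4}$$

$$(A_{FF})^{-1}\preceq B^D_{FF}\preceq B_{FF}. \tag{5}$$

Put $\lambda(D)=\alpha(R_0+q(D))/N$. By concavity of the logarithm, for real $Q$ and $p$,

$$N\log\frac{R_0+q(D)+Q}N+\alpha(P-|D|-p)\le f(D)+\frac{\alpha}{\lambda(D)}\big(Q-\lambda(D)p\big) \tag{6}$$

whenever the left side is defined. We therefore also work with the penalized objective

$$H_\lambda(D)=q(D)-\lambda|D|,\qquad \lambda\in\Lambda=\{\lambda:|\lambda-\alpha|\le2\alpha(1+\alpha)\delta\}.$$

For small $\delta_0$ we have $\Lambda\subset[\alpha/2,2\alpha]$.

We use the following bound [7]. For $s\le\nu$, all singular values of a $\nu\times s$ standard Gaussian matrix lie within $\sqrt s+\sqrt{2m}$ of $\sqrt\nu$, except with probability at most $2e^{-m}$. In particular, $\Omega_0=\{\|A-I\|\le5\sqrt\delta\}$ has probability $1-o(1)$. On $\Omega_0$ all eigenvalues of $A$ and of every $B^D$ lie in $[1/2,2]$.

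Let $\eta(F)$ be the largest of $\|B^D_{FF}-I\|$ and $\|(B^D_{FF})^{-1}-I\|$ over all $D$ disjoint from $F$. The matrices $NA_{FF}$ and $N(B_{FF})^{-1}$ are standard Wishart matrices with $N$ and $N-P+|F|$ degrees of freedom. Hence (5) gives, for fixed $F$ and $m\ge|F|$,

$$\Pr\big(\Omega_0,\ \eta(F)>C(\delta+\sqrt{m/N})\big)\le2e^{-m}. \tag{7}$$

The next lemma isolates the randomness carried by features that are never removed.

**Lemma 1** *Fix a set $T$ of features, let $V=T^c$, and let $\mathcal G_T$ be the $\sigma$-field generated by $(B_{VV},t_V,R_0)$. Put*

$$K=A_{TT},\qquad \Gamma=-K^{-1}A_{TV},\qquad \xi=(t-t^*)_T-\Gamma(t-t^*)_V.$$

*Then $K$ is independent of $\mathcal G_T$. Given $K$ and $\mathcal G_T$, the vector $\xi$ and the columns of $\sqrt N\,\Gamma$ are independent $\mathcal N(0,K^{-1})$ vectors. The vector $\xi$ has this law also given $X$ and $\mathcal G_T$. For $D\subset V$, both $q(D)$ and $t^D_V$ are $\mathcal G_T$-measurable, and*

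$$t^D_T=t^*_T+\xi+\Gamma\,(t^D-t^*)_V. \tag{8}$$

*Proof* Condition on $X_T$, and split $X_V$ and $e$ into their projections on the column space of $X_T$ and on its orthogonal complement. The two parts are independent.

The triple $(B_{VV},t_V,R_0)$ is a function of the Gram matrix of the second part, whose law does not depend on $X_T$. On the other hand, $\Gamma=-K^{-1}X_T^\top X_V/N$, and the normal equations give $\xi=K^{-1}X_T^\top e/\sqrt N$. These are functions of the first part and have the stated laws.

Measurability follows from the formulas for $q(D)$ and $t^D$. Equation (8) is the normal equation $(A(t^D-t))_T=0$. ∎

The method removes features in batches, approaching the threshold $h=\sqrt\alpha$ geometrically. Let $w_j=h2^{-j}$, and let $J$ be the largest index with $w_J\ge\tau\delta$. Here $\tau$ is a large constant depending only on $\alpha$.

> **Algorithm 1** Backward elimination in batches
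>
> 1. Set $D_0=\emptyset$.
> 2. For $j=1,\dots,J$, set $I_j=\{i\notin D_{j-1}:|t_i^{D_{j-1}}|<h-w_j\}$ and $D_j=D_{j-1}\cup I_j$.
> 3. Return $D^\circ=D_J$ and $t^\circ=t^{D_J}$.

Write $t^j=t^{D_j}$. The *$T$-protected run* is Algorithm 1 modified so that features in $T$ are never removed. Its removed sets are $\mathcal G_T$-measurable. It agrees with the true run up to stage $j$ whenever $T\cap D_j=\emptyset$.

For $i\notin D_j$, call $\mu_j(i)=\big||t^j_i|-h\big|$ the *margin* of $i$. For $F\subset D_j^c$ put

$$\mu_j(F)=\sum_{i\in F}\mu_j(i),\qquad \theta_j(F)=\delta+\sqrt{\mu_j(F)/P},\qquad d_j=\sum_{i\notin D_j}(h-|t_i^j|)_+.$$

**Proposition 1** *Under Assumption 1, with $\tau$ large and $\delta_0$ small, there is an event $\Omega\subset\Omega_0$ of probability $1-o(1)$ with the following properties. The constants in (a)–(c) do not depend on $\tau$.*

*(a) On $\Omega$, every $F\subset D_j^c$ satisfies $|F|\le CP\theta_j(F)$ and $\eta(F)\le C\sqrt{\delta\theta_j(F)}$.*

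*(b) On $\Omega$, we have $d_j\le CPw_j^2$, $|I_j|\le CPw_j$, and $\|t^j-t^{j'}\|^2\le CPw_j$ for $j\le j'$. Also $\lambda(D^\circ)\in\Lambda$.*

*(c) On $\Omega$, for all $\lambda\in\Lambda$ and $F\subset D_j^c$,*
$$H_\lambda(D_j\cup F)-H_\lambda(D_j)\ge c|F|^2/P-CPw_j^2.$$

*(d) Both $1_\Omega\,(f(D^\circ)-f^\star)$ and $1_\Omega\sup_{\lambda\in\Lambda}(H_\lambda(D^\circ)-\min H_\lambda)$ have expectation at most $Cg$.*

*(e) For $\delta\le\theta\le1$, let $M(\theta)$ be the number of features with $t^\circ_i\in(h+\theta,h+2\theta]$. For every fixed $b>0$,*
$$\Pr(M(\theta)<bP\theta)\le Cb+o(1).$$

*Proof* The parts are established in order.

(a) Fix $j$, an integer $m\ge k$, and a set $F$ of size $s$. Condition on $X\in\Omega_0$ and on $\mathcal G_F$. By (8), the vector $t^j_F$ of the $F$-protected run is a translate of $\xi$, whose density is at most 1. The set $\{v\in\mathbb R^s:\sum_i||v_i|-h|\le m^2/P\}$ has volume at most $(4m^2/P)^s/s!$. This bounds the conditional probability that $F\subset D_j^c$ and $\mu_j(F)\le m^2/P$.

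Summing over the sets of size $s$ gives at most $((2m)^s/s!)^2$. These numbers add up to at most $e^{4m}$, and those with $s>8m$ add up to at most $2e^{-6m}$. Since $\eta(F)$ depends only on $X$, we may combine this count with (7), applied with parameter $8m$. Outside a subset of $\Omega_0$ of probability at most $4e^{-4m}$, every such $F$ therefore has

$$|F|\le8m,\qquad \eta(F)\le C(\delta+\sqrt{m/N}).$$

Take a union bound over $m\ge k\ge\log^2P$ and $j\le J=O(\log P)$. Choosing $m=\lceil P\theta_j(F)\rceil$ proves (a).

We let $\Omega$ be the resulting event, intersected with $\{|R_0-N|\le2P\}$ and $\{\|t-t^*\|^2\le4P\}$. Both have probability $1-o(1)$.

If $s$ features have margin at most $\theta$, where $\theta\ge\delta$, then (a) gives $s\le CP(\delta+\sqrt{s\theta/P})$. Hence

$$\#\{i\notin D_j:\mu_j(i)\le\theta\}\le CP\theta. \tag{9}$$

(b) By (9), features with margin at most $2w_j$ contribute at most $C_1Pw_j^2$ to $d_j$. Put $C_2=\max(C_1+2,1/h)$. We prove $d_j\le C_2Pw_j^2$ by induction, the case $j=0$ being immediate.

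The induction hypothesis gives $\mu_{j-1}(I_j)\le4C_2Pw_j^2$, and thus $|I_j|\le4C_2Pw_j$. Let

$$F=\{i\notin D_j:|t^j_i|<h-2w_j\},\qquad \Delta=t^j-t^{j-1}.$$

For $i\in F$ we have $|t_i^{j-1}|\ge h-w_j$. Therefore $|\Delta_i|$ is at least each of $w_j$, $\mu_{j-1}(i)$ and $\mu_j(i)/2$.

Write $\sum_{i\in F}|\Delta_i|=xPw_j^2$. By (4), and by (a) applied to $F\cup I_j$ at stage $j-1$,

$$xPw_j^2\le\frac{\|\Delta_F\|^2}{w_j}\le\frac{4\alpha\,\eta(F\cup I_j)^2|I_j|}{w_j}\le CC_2P\delta\big(\delta+w_j\sqrt{x+4C_2}\big).$$

So $x\le(CC_2/\tau)(1+\sqrt{x+4C_2})$, which forces $x\le1$ for large $\tau$. It follows that $d_j\le(C_1+2)Pw_j^2$, completing the induction.

By (3), we have $q(D_j)-q(D_{j-1})\le2\alpha|I_j|$ and $\|t^j-t^{j-1}\|^2\le4\alpha|I_j|$. Summing a geometric series bounds $\|t^j-t^{j'}\|$. Also $q(D^\circ)\le2\alpha P$, so $\lambda(D^\circ)\in\Lambda$.

(c) Write $\theta=\theta_j(F)$. The difference $(t_i^j)^2-\alpha$ is at least $2h\mu_j(i)$ above the threshold and at least $-2h\mu_j(i)$ below it. Hence

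$$\|t_F^j\|^2\ge\alpha|F|+2h\mu_j(F)-4hd_j.$$

The smallest eigenvalue of $(B^{D_j}_{FF})^{-1}$ is at least $\max(1/2,1-\eta(F))$. By (3), (a) and (b),

$$\begin{aligned}H_\lambda(D_j\cup F)-H_\lambda(D_j)&\ge h\mu_j(F)-4hd_j-C(\eta(F)+\delta)|F|\\&\ge hP(\theta-\delta)^2-CPw_j^2-CP\delta^{1/2}\theta^{3/2}.\end{aligned}$$

By Young's inequality and $\delta\le w_j$, this is at least $cP\theta^2-CPw_j^2$. Now use $|F|\le CP\theta$.

(d) Fix $\lambda\in\Lambda$ and let $O_j=\min_{D\supset D_j}H_\lambda(D)$. By (c), $H_\lambda(D^\circ)-O_J\le CPw_J^2\le Cg$ on $\Omega$. Since $O_0=\min H_\lambda$, it remains to bound the increments $O_{j+1}-O_j$.

Let $\tilde D$ attain $O_j$, with ties broken by a fixed order, and put $\Delta=t^{\tilde D}-t^j$. By (c), $|\tilde D\setminus D_j|\le CPw_j$. Since $H_\lambda(\tilde D)\le H_\lambda(D_j)$, equation (3) gives $\|\Delta\|^2\le CPw_j$.

Let $F=I_{j+1}\setminus\tilde D$. Then $\mu_j(F)\le d_j$, so $\eta(F)\le Cw_j/\sqrt\tau$. The set $\tilde D\cup F$ contains $D_{j+1}$, and therefore

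$$O_{j+1}-O_j\le\sum_{i\in F}\Big((1+\eta(F))\big(h-w_j/2+|\Delta_i|\big)^2-\lambda\Big).$$

For large $\tau$, a term is nonpositive if $|\Delta_i|\le w_j/4$. Otherwise it is at most $C(|\Delta_i|+\Delta_i^2)$. Thus, on $\Omega$,

$$O_{j+1}-O_j\le Cw_j^{-5}\sum_{i\in F}\Delta_i^6. \tag{10}$$

Fix $i$ and apply Lemma 1 with $T=\{i\}$. In the $i$-protected run, minimize $H_\lambda$ over the sets that contain the stage-$j$ set and omit $i$. Let $v$ be the resulting change in the coefficients on $V$. Let $v'$ be their change from stage $j-1$ to stage $j$, with $v'=0$ if $j=0$. Both vectors are $\mathcal G_T$-measurable.

On $\Omega\cap\{i\in F\}$ the protected and true objects coincide. On this event, therefore,

$$\Delta_i=\Gamma v,\qquad \|v\|^2+\|v'\|^2\le CPw_j,\qquad K\in[1/2,2],$$

and the protected value of $t^j_i$ satisfies $h-w_j-|\Gamma v'|\le|t_i^j|<h$.

Integrate first over $\xi$. By (8), the last condition has probability at most $2(w_j+|\Gamma v'|)$. Next, given $\mathcal G_T$ and $K$ satisfying the bounds above, $\Gamma v$ and $\Gamma v'$ are centered Gaussians of variance at most $C\delta w_j$. Hence

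$$\mathbb E\big[1_\Omega1_{i\in F}\Delta_i^6\big]\le Cw_j(\delta w_j)^3.$$

By (10), $\mathbb E[1_\Omega(O_{j+1}-O_j)]\le CP\delta^3/w_j$. The sum over $j$ is at most $CP\delta^2=Cg$.

The function $\lambda\mapsto H_\lambda(D^\circ)-\min H_\lambda$ is nonnegative and convex. Its supremum on $\Lambda$ is thus at most the sum of its values at the endpoints, which proves the second bound in (d).

Finally, a minimizer $D^\star$ of $f$ satisfies $f(D^\star)\le f(\emptyset)$. Hence $q(D^\star)\le R_0(e^{\alpha\delta}-1)\le2\alpha P$, and $\lambda(D^\star)\in\Lambda$. Inequality (6) with $D=D^\star$ now gives the first bound.

(e) Call $i$ *null* if $\beta_i^*=0$. We first show that at least $cP$ null features are never removed, with probability $1-o(1)$.

Write $t-t^*=B^{1/2}\zeta$ with $\zeta$ standard Gaussian. With probability $1-o(1)$, a fixed fraction of the null features have $\zeta_i>h+2$, and $\|(B^{1/2}-I)\zeta\|^2\le C\delta P$. So at least $(c-C\delta)P$ null features have $t_i>h+1$.

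By (4) and (b), the restriction of $t^j-t^{j-1}$ to $D_j^c$ has norm at most $C\sqrt{\delta Pw_j}$ on $\Omega$. These norms add up to at most $C\sqrt{\delta P}$. A feature that starts above $h+1$ must move by at least 1 before it is removed, so at most $C\delta P$ such features are removed. This proves the claim for small $\delta_0$.

Now fix a null feature $i$ and take $T=\{i\}$. Let $v_j$ be the vector $(t^j-t^*)_V$ in the protected run. Let $E_i\in\mathcal G_T$ be the event that $\|v_J\|^2\le CP$ and $\|v_j-v_J\|^2\le CPw_j$ for all $j$. By (b), $E_i$ contains $\Omega\cap\{i\notin D^\circ\}$.

On $E_i$, and given $K\in[1/2,2]$, Chebyshev's inequality shows that

$$|\Gamma v_J|\le1\quad\text{and}\quad|\Gamma(v_j-v_J)|\le w_{j+1}\ \text{ for all }j<J$$

with conditional probability at least $1-C\delta-C/\tau\ge1/2$. Given such a $\Gamma$, the number $\xi+\Gamma v_J$ lies in $(h+\theta,h+2\theta]$ with probability at least $c\theta$. When all this happens, (8) shows that $i$ survives every stage. Writing $W_i=\{t_i^\circ\in(h+\theta,h+2\theta]\}$, we obtain

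$$\Pr(W_i\mid\mathcal G_T)\ge c\theta\quad\text{on }E_i.$$

Let $M_i$ count the features other than $i$ that end in this interval in the $i$-protected run. It is $\mathcal G_T$-measurable, and $M(\theta)=M_i+1_{W_i}$ whenever $i\notin D^\circ$. For $s=bP\theta$ it follows that

$$s+1\ge\sum_{i\text{ null}}\Pr(W_i,\,M_i<s)\ge c\theta\sum_{i\text{ null}}\Pr(E_i,\,M_i<s)\ge c\theta\sum_{i\text{ null}}\Pr(\Omega,\ i\notin D^\circ,\ M(\theta)<s).$$

By the claim, the last expression is at least $cP\theta\,(\Pr(M(\theta)<s)-o(1))$. Since $P\theta\ge k\to\infty$, this proves (e). ∎

Part (d) says that a polynomial-time heuristic comes within $O(P^3/N^2)$ of the optimum, in probability. The remaining sections concern the cost of certifying a gap of this order.

## 4 The Proposed Reduction

By Proposition 1(d) and Markov's inequality, we can fix $a_1$ such that

$$f(D^\circ)-f^\star\le a_1g\quad\text{and}\quad\sup_{\lambda\in\Lambda}\big(H_\lambda(D^\circ)-\min H_\lambda\big)\le a_1g \tag{11}$$

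with probability at least $1-\varepsilon/5$. We will choose further constants $b\le1$, $\gamma\le10^{-7}$, $L$ and $\delta_0$, in that order. In particular $4^L\delta_0$ will be small. The letter $C$ still denotes constants depending only on $\alpha$.

Put $n=\lfloor bk\rfloor$. Call a level $\ell\in\{0,\dots,L\}$ *full* if $M(2^\ell\delta)\ge2^\ell n$. For a full level, let $Z_\ell$ consist of the first $2^\ell n$ features with

$$h+2^\ell\delta<t^\circ_i\le h+2^{\ell+1}\delta.$$

Let $\mathcal L$ be the set of full levels in $\{1,\dots,L\}$, and let $Z$ be the union of all the sets $Z_\ell$. From now on, $K,\Gamma,\xi,V$ are those of Lemma 1 for $T=Z$.

We call the dataset *regular* if level 0 is full, $|\mathcal L|\ge L/2$, $\lambda(D^\circ)\in\Lambda$, and $\|\Gamma\|^2+\|\xi\|^2/N\le120\delta$. The last two conditions hold on $\Omega$. By Proposition 1(e) and Markov's inequality, the first two fail with probability at most $Cb+o(1)$. We fix $b$, independently of $L$, so that the dataset is regular with probability at least $1-\varepsilon/5$.

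We next embed given matrices $Y_\ell\in\mathbb R^{2^\ell n\times n}$ in a regular dataset. Set

$$\nu=N+P-|Z|+1,\qquad \Sigma=(I+\Gamma\Gamma^\top+\xi\xi^\top/N)^{-1}.$$

Draw independent standard Gaussian matrices $G_0\in\mathbb R^{\nu\times n}$ and $\tilde G_\ell\in\mathbb R^{\nu\times2^\ell n}$ for $\ell\in\mathcal L$. Put

$$U=G_0(G_0^\top G_0)^{-1/2},\qquad G_\ell=UY_\ell^\top+(I-UU^\top)\tilde G_\ell.$$

Let $G$ have column blocks $G_0$ and $G_\ell$, indexed by $Z_0$ and $Z_\ell$. Replace $K$ by $\Sigma^{1/2}(G^\top G/N)\Sigma^{1/2}$, and then replace $A$ by

$$\begin{pmatrix}K&-K\Gamma\\-\Gamma^\top K&(B_{VV})^{-1}+\Gamma^\top K\Gamma\end{pmatrix}.$$

Keep $t$ and $R_0$. Finally, draw a uniform orthonormal frame $[U_1\ u_2]\in\mathbb R^{N\times(P+1)}$ and set

$$X=U_1(NA)^{1/2},\qquad y=Xt/\sqrt N+\sqrt{R_0}\,u_2.$$

A dataset that is not regular is left unchanged. We write $K_{\ell\ell'}$ for the blocks of the new $K$.

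**Lemma 2** *For any $Y_\ell$, the embedding preserves $D^\circ$, $t^\circ$, $f(D^\circ)$ and regularity. Suppose that the $Y_\ell$ are standard Gaussian matrices, independent of each other and of the dataset. Then the new dataset has exactly the law in Assumption 1. Moreover, except with probability $o(1)$, a regular dataset satisfies*

$$\|(K-I)_{\ell\ell'}\|\le C2^{\max(\ell,\ell')/2}\delta\quad(\ell,\ell'\in\mathcal L\cup\{0\}),\qquad \|K_{\ell0}-Y_\ell/\sqrt N\|\le C\delta\quad(\ell\in\mathcal L). \tag{12}$$

*Proof* Fix a possible family $(Z_\ell)$. By (8), the information $(\mathcal G_Z,\Gamma,\xi)$ determines every coefficient along the $Z$-protected run. It therefore determines whether the dataset is regular with this family and, if so, the output of Algorithm 1. The embedding does not change this information, which proves the first claim.

Let $s=|Z|$. The density of $K$ is proportional to $\det(K)^{(N-s-1)/2}e^{-N\operatorname{tr}K/2}$. By Lemma 1, conditioning on $(\mathcal G_Z,\Gamma,\xi)$ amounts to observing $P-s+1$ independent $\mathcal N(0,K^{-1})$ vectors. The conditional density is thus proportional to

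$$\det(K)^{(\nu-s-1)/2}\exp\big(-N\operatorname{tr}(K\Sigma^{-1})/2\big).$$

If the $Y_\ell$ are standard Gaussian, then so is $G$, and the new $K$ has precisely this density. The events corresponding to different families are disjoint, so $(A,t,R_0)$ keeps its law. The law of $[X\ y]$ is invariant under rotations of $\mathbb R^N$, so the random frame restores it.

Let $W=G^\top G/N$. Since $\sqrt{n/N}\le\delta$ and $|\nu/N-1|\le\delta$, the singular value bound gives the first estimate in (12) for $W$, with probability $1-o(1)$. It also gives $\|W\|\le2$ and $\|Y_\ell\|\le\sqrt N$. The identity $W_{\ell0}=Y_\ell W_{00}^{1/2}/\sqrt N$ then gives the second estimate for $W$. Regularity gives $\|\Sigma^{1/2}-I\|\le C\delta$, and hence $\|K-W\|\le C\delta$. ∎

Since $Z$ is disjoint from $D^\circ$, the normal equations imply, for every vector $v$ supported on $Z$,

$$R\big((t^\circ-v)/\sqrt N\big)=R_0+q(D^\circ)+v_Z^\top Kv_Z. \tag{13}$$

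The next lemma shows that one change within $Z_0$ can produce a gain of order $g$ at every level, while its own cost is paid only once. We state it for vectors so that it also applies to relaxed solutions. The rows and columns of $Y_\ell$ are indexed by $Z_\ell$ and $Z_0$.

**Lemma 3** *The constants $\gamma$ and $L$ can be chosen so that the following holds. Let a regular dataset satisfy (12). Let $(\phi_i)_{i\in Z}$ be vectors of norm at most 1 in a Euclidean space such that, for every $\ell\in\mathcal L$,*

$$\sum_{i\in Z_\ell}\|\phi_i\|^2\le3\gamma2^{-\ell}n,\qquad \sum_{i\in Z_\ell,\,j\in Z_0}(Y_\ell)_{ij}\langle\phi_i,\phi_j\rangle\le-\frac{\sqrt\gamma}{100}\,n^{3/2}. \tag{14}$$

*Put $Q=\sum_{i,j\in Z}K_{ij}t_i^\circ t_j^\circ\langle\phi_i,\phi_j\rangle$ and $p=\sum_{i\in Z}\|\phi_i\|^2$. Then*

$$Q-\lambda p\le-2(a+a_1+1)g\qquad\text{for all }\lambda\in\Lambda.$$

*Proof* We split $K=I+(K-I)$ and use, for any matrix $S$,

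$$\Big|\sum_{i,j}S_{ij}\langle\phi_i,\phi'_j\rangle\Big|\le\|S\|\Big(\sum_i\|\phi_i\|^2\Big)^{1/2}\Big(\sum_j\|\phi'_j\|^2\Big)^{1/2}.$$

On $Z_\ell$ we have $|(t_i^\circ)^2-\lambda|\le C2^\ell\delta$. The identity matrix and the term $-\lambda p$ therefore contribute at most $Cn\delta(1+\gamma L)$.

The block $(K-I)_{00}$ contributes at most $Cn\delta$. The blocks between positive levels contribute at most

$$C\sum_{1\le\ell\le\ell'\le L}2^{\ell'/2}\delta\cdot\gamma n2^{-(\ell+\ell')/2}\le C\gamma Ln\delta.$$

By (12), the matrix $(K_{ij}t_i^\circ t_j^\circ)_{i\in Z_\ell,j\in Z_0}$ differs from $\alpha Y_\ell/\sqrt N$ by at most $C\delta+C2^{3\ell/2}\delta^2\le C\delta$ in norm. These errors contribute at most $Cn\delta\sum_\ell2^{-\ell/2}\le Cn\delta$.

The main terms are bounded by (14), and there are at least $L/2$ of them. Since $\sqrt{n/N}\ge\delta\sqrt{b/2}$, we obtain

$$Q-\lambda p\le n\delta\big(C+C\gamma L-c\sqrt{b\gamma}\,L\big),$$

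where $c$ depends only on $\alpha$. Choose $\gamma$ so that $C\gamma\le c\sqrt{b\gamma}/2$. As $n\delta\ge bg/2$, a large enough $L$ gives the result. ∎

We can now describe the test. Set $p_\ell=\gamma4^{-\ell}$, $\rho=p_L$ and $\kappa=4^L$.

> **Algorithm 2** One trial of the test
>
> **Input:** $\kappa n$ samples in $\mathbb R^n$.
>
> 1. For $\ell=1,\dots,L$, form each row of $Y_\ell$ by adding $4^{L-\ell}$ unused samples and dividing by $2^{L-\ell}$.
> 2. Draw a dataset as in Assumption 1, run Algorithm 1, and embed the matrices $Y_\ell$.
> 3. If the dataset is not regular, or if (12) fails, reject.
> 4. Run the bounding procedure on the new dataset. Accept if it returns at least $f(D^\circ)-(a+a_1)g$, and reject otherwise.

Step 1 uses $\sum_\ell2^\ell n\,4^{L-\ell}\le\kappa n$ samples.

*Proof of Theorem 1* Under the null hypothesis, the $Y_\ell$ are independent standard Gaussian matrices. By Lemma 2, the new dataset has the law in Assumption 1. The trial accepts whenever the dataset is regular, (11) and (12) hold, and the procedure returns at least $f^\star-ag$. This has probability at least $\varepsilon-2\varepsilon/5-o(1)\ge\varepsilon/2$.

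Under the alternative, given $u$, the rows of $Y_\ell$ are independent and have the form $s_iu+(I-uu^\top)\zeta_i$ with $\zeta_i$ standard Gaussian. Here $s_i$ is a standard Gaussian multiplied by $\sqrt{b_i/p_\ell}$, where $b_i$ is an independent binomial variable with mean $p_\ell$. Thus

$$\Pr(s_i\le-p_\ell^{-1/2})\ge0.15\,(1-e^{-p_\ell})\ge p_\ell/10.$$

Let $F_0=\{j:u_j>0\}$. By standard Gaussian and binomial tail bounds, the following hold for all $\ell$, except with probability $e^{-cn}$, where $c$ may depend on $\gamma$ and $L$.

- We have $\sum_{j\in F_0}u_j\ge\sqrt n/3$.
- At least $\lceil\gamma2^{-\ell}n/20\rceil$ rows of $Y_\ell$ have $s_i\le-p_\ell^{-1/2}$. Let $F_\ell$ consist of the first $\lceil\gamma2^{-\ell}n/20\rceil$ of them.
- The sum $\sum_{i\in F_\ell}\langle(I-uu^\top)\zeta_i,1_{F_0}\rangle$, which is conditionally a centered Gaussian of variance at most $n^2$, is at most $\sqrt\gamma\,n^{3/2}/150$.

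On this event,

$$\sum_{i\in F_\ell,\,j\in F_0}(Y_\ell)_{ij}\le\Big(-\frac1{60}+\frac1{150}\Big)\sqrt\gamma\,n^{3/2}=-\frac{\sqrt\gamma}{100}\,n^{3/2}.$$

Suppose that the trial reaches step 4. Let $F\subset Z$ be the union of $F_0$ and the $F_\ell$ with $\ell\in\mathcal L$. The scalars $\phi_i=1_{i\in F}$ satisfy (14). Set the coordinates of $t^\circ$ in $F$ to zero. By (13), (6) and Lemma 3, the resulting solution shows that

$$f^\star\le f(D^\circ)-(a+a_1+1)g.$$

The bounding procedure never returns more than $f^\star$, so the trial rejects.

Now run $m$ independent trials on disjoint batches of samples, and declare the null hypothesis if some trial accepts. The error is at most $(1-\varepsilon/2)^m+me^{-cn}$, and the running time is as stated. ∎

## 5 Application to Branch-and-Cut

Even when nothing is planted, the relaxations of Section 2 admit fractional solutions that behave like the planted one. We show that every sufficiently large leaf contains such a solution.

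*Proof of Theorem 2* By Lemma 2, we may generate the dataset by embedding independent standard Gaussian matrices $Y_\ell$. For $i\in Z_\ell$, write $Y_i$ for the corresponding row. With probability at least $1-\varepsilon$, the dataset is regular, (11) and (12) hold, and so do the following standard Gaussian estimates.

- We have $\|Y_\ell\|\le3\sqrt{2^\ell n}$ and $\|Y_i\|\le2\sqrt n$.
- Every row has at least $0.3n$ entries of absolute value at least 1.
- Any two of the normalized rows $Y_i/\|Y_i\|$ and the coordinate vectors of $\mathbb R^n$ have inner product at most $n^{-0.45}$ in absolute value.

Fix such an outcome. Suppose that a certificate has at most $\exp(\rho\gamma^28^{-L}n/12)$ leaves.

*A large leaf.* Choose independent bits $x_i$ for $i\in Z$, with means $\pi_i=1/2$ on $Z_0$ and $\pi_i=p_\ell$ on $Z_\ell$. Associate with $x$ the binary point $z$ that equals $1-x$ on $Z$, zero on $D^\circ$, and one elsewhere.

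Some leaf contains this point with probability at least $\exp(-\rho\gamma^28^{-L}n/12)$. Let $\bar x$ and $\bar z$ be the conditional means given that event. By convexity, $\bar z$ belongs to the leaf.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence

$$\sum_{i\in Z}\mathrm{KL}(\bar x_i\,\|\,\pi_i)\le\rho\gamma^28^{-L}n/12.$$

Call $i$ *good* if $\pi_i/2\le\bar x_i\le3\pi_i/2$. By the inequality $\mathrm{KL}(v\|w)\ge(v-w)^2/(2\max(v,w))$, every other index contributes at least $\pi_i/12\ge\rho/12$. So at most $\gamma^28^{-L}n$ indices are not good.

*A fractional solution.* Define unit vectors $\omega_i$ as follows. For good $j\in Z_0$, use the $j$th coordinate vector of $\mathbb R^n$. For good $i\in Z_\ell$ with $\ell\ge1$, use $-Y_i/\|Y_i\|$. For each remaining index, use a new orthogonal direction. With one further orthogonal unit vector $\omega_*$, put

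$$\varsigma_i=\sqrt{\bar x_i(1-\bar x_i)},\qquad \phi_i=\bar x_i\,\omega_*+\varsigma_i\,\omega_i.$$

Then $\|\phi_i\|^2=\bar x_i$, so the first condition in (14) holds.

To verify the second, note that $\|\bar x_{Z_\ell}\|^2\le4\gamma^28^{-\ell}n$. The components along $\omega_*$ thus contribute at most

$$\|Y_\ell\|\,\|\bar x_{Z_\ell}\|\sqrt n\le3\gamma n^{3/2}.$$

At least half of $Z_\ell$ is good. Good indices have $\varsigma_i\ge\sqrt{p_\ell}/2$ in $Z_\ell$ and $\varsigma_j\ge0.4$ in $Z_0$. In every row, the squares of the entries in good columns add up to at least $n/4$. The other components therefore contribute at most

$$-\frac{2^\ell n}2\cdot\frac{\sqrt{p_\ell}}2\cdot0.4\cdot\frac{n/4}{2\sqrt n}=-\frac{\sqrt\gamma}{80}\,n^{3/2}.$$

Since $\gamma\le10^{-7}$, condition (14) follows.

*Its relaxed value.* Let $T\subset Z$ have size at most $r$. Start with independent bits $x_i$, $i\in T$, of means $\bar x_i$, and reweight their law by

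$$1+\sum_{\substack{i<j\\ i,j\in T\text{ good}}}\langle\omega_i,\omega_j\rangle\,\frac{(x_i-\bar x_i)(x_j-\bar x_j)}{\varsigma_i\varsigma_j}.$$

The sum is $O(r^2n^{-0.45}/\rho)=o(1)$, so this is a probability density. The new law has means $\bar x_i$ and covariances $\varsigma_i\varsigma_j\langle\omega_i,\omega_j\rangle$.

Set $\bar\beta_i=t_i^\circ\bar z_i/\sqrt N$. Let $\Psi$ be the positive semidefinite matrix supported on $Z$ with entries

$$\Psi_{ij}=t_i^\circ t_j^\circ\varsigma_i\varsigma_j\langle\omega_i,\omega_j\rangle/N.$$

For any set $T$ of at most $r$ features, use the law above on $T\cap Z$, with $\tilde z_i=1-x_i$ and $\tilde\beta_i=t_i^\circ\tilde z_i/\sqrt N$. Keep the other coordinates constant. This gives

$$\psi_T(\bar\beta,\bar z)\le\bar\beta^\top Q_T\bar\beta+\operatorname{tr}(Q_T\Psi).$$

Sum over $T$ and add $\operatorname{tr}(Q_0\Psi)\ge0$. The result does not depend on the decomposition, so (13) yields

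$$R^{(r)}(\bar z)\le R(\bar\beta)+\operatorname{tr}(X^\top X\Psi)=R_0+q(D^\circ)+Q,$$

with $Q$ as in Lemma 3. Also $\sum_i\bar z_i=P-|D^\circ|-p$. By (6), Lemma 3 and (11), the relaxed criterion at $\bar z$ is at most

$$f(D^\circ)-(a+a_1+1)g<f^\star-ag.$$

This contradicts the definition of a certificate. Since $n=\lfloor bP^2/N\rfloor$, the theorem follows. ∎

The proof gives two further facts. The constructed points satisfy big-$M$ constraints $|\beta_i|\le Mz_i$ whenever $M\ge\|t^\circ\|_\infty/\sqrt N$, so adding such constraints does not help.

Also, (11) and Lemma 3 hold uniformly over $\Lambda$. The same number of leaves is therefore needed to certify the minimum of $R(\beta)+\lambda\|\beta\|_0$ for every $\lambda\in\Lambda$. This covers every subproblem after the first in the alternating method of [10], if its initial variance is at most $2\sigma^2$. Indeed, a minimizer for $\lambda\le2\alpha$ has $q(D)\le2\alpha P$, so on $\Omega$ the next penalty $\lambda(D)$ lies in $\Lambda$.

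## 6 The Case of Very Large Samples

A simple screening argument shows that the exponent 2 in our range of $N$ cannot be increased.

**Proposition 2** *Let $\alpha$ be fixed, and let $X$ and $e$ be Gaussian as in Assumption 1, with arbitrary $\beta^*$ and known $\sigma$. If $N\ge CP^2\log P$, there is an algorithm that always solves (1) exactly and runs in polynomial time with probability $1-o(1)$.*

*Proof* Scale so that $\sigma=1$, and let $\mu=C_3\sqrt{\log P/N}$. The algorithm first checks that $|R_0/N-1|\le\mu$, and that $(A_{FF})^{-1}$ and $B_{FF}$ are within $\mu$ of the identity for all $|F|\le2$. For large $C_3$, these checks succeed with probability $1-o(1)$, by (7) and Chebyshev's inequality. By (5), all entries of every $B^D-I$ are then at most $\mu$ in absolute value. Taking $C$ large makes $P\mu$ as small a constant as we wish.

Suppose that every optimal set $D^\star$ is known to satisfy $D\subset D^\star\subset D\cup U$, where $U$ is disjoint from $D$ and $|U|\le m$. Initially $D=\emptyset$ and $m=P$. Since $f(D^\star)\le\min(f(D),f(\emptyset))$, we have $q(D^\star)=O(P)$ and $q(D^\star)-q(D)=O(m)$.

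For $i\in U$, put $D'=D^\star\setminus\{i\}$. By (3) and (4), $|t_i^{D'}-t_i^D|=O(\mu m)$. Whether removing $i$ improves the model $D'$ is decided by comparing $(t_i^{D'})^2/B_{ii}^{D'}$ with

$$(R_0+q(D'))(e^{\alpha/N}-1)=\alpha+O(\mu).$$

Hence, for a constant $C_4$, we have $i\in D^\star$ if $|t_i^D|<h-C_4\mu m$, and $i\notin D^\star$ if $|t_i^D|>h+C_4\mu m$. The algorithm fixes all such features, checks that at most $m/2$ remain undecided, and halves $m$.

While a set $T$ remains undecided, the decisions on the other features agree with those of a $\mathcal G_T$-measurable protected run. By Lemma 1, a given set of size $s=\lceil m/2\rceil$ remains undecided with probability at most $(4C_4\mu m)^s$. The check therefore fails with probability at most

$$(8eC_4P\mu)^s\le e^{-s}.$$

When $m\le2\log P$, the algorithm enumerates the at most $P^2$ remaining models. The total failure probability is $o(1)$. If any check fails, it uses exhaustive search. ∎

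## 7 Conclusions

For AIC on independent Gaussian features, with at least half of the coefficients equal to zero, the condition $P\ll N$ does not make optimality easy to prove. Throughout $CP\le N\le P^2/\log^2P$, branch-and-cut with the relaxations of Section 2 needs $\exp(\Omega(P^2/N))$ leaves. In the same range, any certifying algorithm also solves a planted sparse vector problem of dimension $\Theta(P^2/N)$. Both conclusions hold even if an optimality gap of any fixed multiple of $P^3/N^2$ is accepted.

Our proofs require a fixed penalty, so they do not cover BIC or HQIC. They also leave open whether the optimal subset can be found quickly in this range when no certificate is required.
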